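# Bayesian Level Set Clustering with a Dirichlet Process Gaussian Mixture Can Merge Every Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian level set clustering (`BALLET`) groups data by the connected components of a level set of the density. Its consistency theorem assumes posterior contraction in the supremum norm. Its illustrations use a Dirichlet process mixture of Gaussians with a normal-inverse-Wishart base measure, for which that assumption was not verified. We show that the theorem cannot be extended to this model in any dimension $d\ge2$. For any fixed hyperparameters, and whenever $\beta(1+p)<d-1$, we construct a $\beta$-Hölder density with a finite $p$th moment, as close as desired to a given finite Gaussian mixture. Along a subsequence of sample sizes the posterior converges to this density in $L^1$, yet at every regular level `BALLET` asymptotically joins all true clusters into one. This happens for every neighborhood radius of order at least $(\log n/n)^{1/d}$, including the default, and also for exact connected components. The limiting loss can be arbitrarily close to its maximum.

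## 1 Introduction

Clustering by the components of a Gaussian mixture is unreliable, because one cluster may need many components. Buch, Dewaskar and Dunson (2024) therefore use the mixture only to learn the density $f$, and define clusters as the connected pieces of $\{f\ge\lambda\}$. The hope is that artifacts of the Gaussian kernel will not reach the clustering, as long as the density is estimated well.

Their estimator, `BALLET`, is consistent when the posterior contracts to the true density $f_0$ in $L^\infty$. They remark that this requirement appears stronger than needed. Their illustrative analyses use the conjugate Dirichlet process Gaussian mixture (`DPMM`), for which they do not check it. The natural improvement of their theory would be a consistency theorem for this model under the same conditions on $f_0$.

In this article we show that no such theorem holds. Suppose that $f_0$ contains many faint, thin, disjoint filaments, far from the clusters and all pointing at them. Thin Gaussians have very small prior probability, so the posterior fits most filaments with a bounded number of components. The tails of these components reach back to the clusters. Each tail is negligible, but together they form a high, narrow ridge that joins one cluster to another.

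### 1.1 Contributions

The nearest results are the consistency theorems of Buch et al. (2024), Bariletto and Walker (2026), and Li and Wade (2026). All three take $L^\infty$ contraction as a hypothesis. For multivariate location-scale Dirichlet mixtures, Canale and De Blasi (2017) prove $L^1$ consistency under tail conditions on the base measure and regularity conditions on $f_0$. None of these results decides whether the `DPMM` yields consistent level set clusters.

We show that it need not, for any $d\ge2$ and any fixed hyperparameters (Theorem 1). One density defeats all regular levels and all admissible radii along one subsequence of sample sizes. It meets every condition that Buch et al. place on $f_0$, and the loss can be nearly the largest possible (Corollary 2).

Large density errors at isolated points would not prove this, since the loss ignores a vanishing fraction of the data. We show that posterior draws are large along entire prescribed segments (Proposition 4). We also show that they do not have enough small holes to cut these ridges off from the clusters (Proposition 5). Related literature is discussed in Section S1, and proofs are in Section S2.

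## 2 Level Set Clustering with a Dirichlet Process Mixture

### 2.1 Clusters, Loss and Estimator

Let $\mathcal X_n=\{x_1,\dots,x_n\}\subset\mathbb R^d$ be the data and $P_n$ their empirical measure. Write $P_f(V)=\int_Vf$, and let $B_t$ be the open ball of radius $t$ about the origin.

A *sub-partition* is a collection of disjoint subsets of $\mathcal X_n$, and the points it covers are *active*. The clustering $\psi_\lambda(f)$ groups the observations in $\{f\ge\lambda\}$ by the connected components of that set. The surrogate $\tilde\psi_{\delta,\lambda}(f)$ instead uses the components of the graph that joins two such observations when they are less than $\delta$ apart.

For sub-partitions $\mathbf C,\mathbf C'$ with active sets $A,A'$, the rescaled IA-Binder loss with its default constants is
$$
D(\mathbf C,\mathbf C')=\frac{|A\triangle A'|}{n}+\binom n2^{-1}\#\{\text{pairs in }A\cap A'\text{ clustered together by exactly one of }\mathbf C,\mathbf C'\}.
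$$
It is a metric bounded by one (Buch et al., 2024, Theorem 2). The `BALLET` estimator is any
$$
\hat\psi_{\delta,\lambda}\in\operatorname*{argmin}_{\mathbf C}E\big[D\{\tilde\psi_{\delta,\lambda}(f),\mathbf C\}\mid\mathcal X_n\big].\tag{1}
$$

A level $\lambda\in(0,\max f_0)$ is *regular* if $\nabla f_0\ne0$ on $\{f_0=\lambda\}$. By Sard's theorem, almost every level of a $C^\infty$ density is regular.

A radius $\delta$, possibly data dependent, is *admissible* if $\Pr\{\delta\ge c_0(\log n/n)^{1/d}\}\to1$ for some $c_0>0$. This covers every radius allowed in Corollary 6 of Buch et al. For bounded $f_0$ it also covers their default, a quantile of the $\lceil\log n\rceil$-nearest neighbor distances (Section S2.5).

### 2.2 Density Model

Let $\phi_\theta$ be the Gaussian density with parameter $\theta=(\mu,\Sigma)$. The `DPMM` is
$$
G\sim\mathrm{DP}(\alpha G_0),\qquad\theta_i\mid G\sim G,\qquad x_i\mid\theta_i\sim\phi_{\theta_i},\qquad f=\int\phi_\theta\,dG(\theta).\tag{2}
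$$
Under $G_0$ we have $\Sigma\sim\mathrm{IW}(\nu_0,\Psi_0)$ and $\mu\mid\Sigma\sim N(\mu_0,\Sigma/\kappa_0)$. The hyperparameters $\alpha,\kappa_0>0$, $\nu_0>d-1$, $\mu_0\in\mathbb R^d$ and $\Psi_0\succ0$ are arbitrary but fixed.

## 3 Inconsistency theory

### 3.1 A density at which all clusters merge

Let $\|\cdot\|_{C^\beta}$ be the Hölder norm on $\mathbb R^d$, and put
$$\|u\|_{\beta,p}=\|u\|_{C^\beta}+\int(1+|x|^p)|u(x)|\,dx .$$
Write $S_\lambda=\{f_0\ge\lambda\}$. The sub-partition $\mathbf C_\lambda^*=\{S_\lambda\cap\mathcal X_n\}$ has the correct active points, but places them all in one cluster.

**Theorem 1.** *Consider model (2) with $d\ge2$, and let $\beta>0$ and $p\ge0$ satisfy $\beta(1+p)<d-1$. Let $g$ be a finite Gaussian mixture and $\varepsilon>0$. There are a positive $C^\infty$ density $f_0$ with $\|f_0-g\|_{\beta,p}\le\varepsilon$ and integers $n_1<n_2<\cdots$ such that, for independent data from $f_0$, the following limits hold in probability along $n=n_r$.*

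1. *$E[\|f-f_0\|_1\mid\mathcal X_n]\to0$.*
2. *For every regular level $\lambda$ and every admissible radius $\delta$,*
$$E\big[D\{\tilde\psi_{\delta,\lambda}(f),\mathbf C_\lambda^*\}\mid\mathcal X_n\big]\to0\qquad\text{and}\qquad D(\hat\psi_{\delta,\lambda},\mathbf C_\lambda^*)\to0 .$$
3. *For such $\lambda$ and $\delta$, if $S^1,\dots,S^k$ are the components of $S_\lambda$, then*
$$D\{\hat\psi_{\delta,\lambda},\psi_\lambda(f_0)\}\to\sum_{i\ne j}P_{f_0}(S^i)P_{f_0}(S^j).$$

*Parts 2 and 3 remain true when the surrogate is replaced throughout by the exact clustering $\psi_\lambda$.*

The density we construct is a countable Gaussian mixture, so it has the form that the model assumes.

Buch et al. place four conditions on the truth (Assumptions S1–S3 and Theorem 4):

- $f_0$ is Hölder continuous.
- $f_0$ vanishes at infinity.
- $P_{f_0}(|f_0-\lambda|\le t)=O(t)$ as $t\to0$.
- Components neither merge nor split at levels near $\lambda$.

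**Corollary 2.** *Let $d,\beta,p$ be as in Theorem 1, and let $\varepsilon>0$. There are a density $f_0$ with $\|f_0\|_{\beta,p}<\infty$ and a level $\lambda$, satisfying these four conditions, such that `BALLET` with model (2) and its default radius has*
$$\limsup_{n\to\infty}\Pr\big[D\{\hat\psi_{\delta,\lambda},\psi_\lambda(f_0)\}>1-\varepsilon\big]=1 .$$

**Remark 3.** The posterior gives no warning of this failure. By part 2 and Markov's inequality, the radius of a credible ball of fixed credibility tends to zero along $(n_r)$. If there are at least two true clusters, its coverage therefore tends to zero.

The level set itself is learned correctly along $(n_r)$, because for every $t>0$,
$$\operatorname{Leb}(\{f\ge\lambda\}\triangle S_\lambda)\le\operatorname{Leb}(|f_0-\lambda|\le t)+\|f-f_0\|_1/t .$$
Thus accuracy in symmetric difference, considered in Remark 7 of Buch et al., does not give accurate clusters even for this standard prior.

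### 3.2 Filaments that point at the clusters

We first build a density that causes the failure at one sample size. Fix a finite Gaussian mixture $g$, a collection of $r$ pairwise nonparallel lines, and a $C^\infty$ density $b$ with compact support in $B_1$. Put $m=d-1$, and choose $\kappa\in(0,1/8)$ with $(1+p)(\beta+10\kappa)<m$.

The filaments have width $s\to0$. Their height $h$, length scale $L$ and number $N$ are
$$
h=s^{\beta+\kappa},\qquad L=s^{-\beta-9\kappa},\qquad N=r\rho^m,\quad\text{where }\rho=\lceil s^{-(\beta+2\kappa)/m}\rceil .
$$
For each line, choose a rigid motion $\mathsf M$ that carries the first coordinate axis onto it. For each $v\in\{1,\dots,\rho\}^m$ define the affine map
$$
T(u)=\mathsf M\big(Lt,\ s(z+tv)\big),\qquad\text{where }(t,z)=u+32d\,e_1\in\mathbb R\times\mathbb R^m .
$$
List these maps as $T_1,\dots,T_N$, with linear parts $A_j$. Since $\rho=o(L)$, they have the following properties for small $s$.

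- **(F1)** $|\det A_j|=Ls^m$, $\|A_j\|\le CL$, and $1/s\le\|A_j^{-1}\|\le C/s$.
- **(F2)** The sets $T_jB_{8d}$ lie in $\{L\le|x|\le CL\}$ and are disjoint. Indeed, a common point of two sets from one line would give $24d<t|v-v'|=|z-z'|<16d$. Sets from different lines stay within $o(L)$ of their own lines, and the lines are at least $cL$ apart there.
- **(F3)** If $x$ lies in a fixed bounded set and within $s$ of one of the lines, then $|T_j^{-1}x|\le33d$ for all $\rho^m$ maps of that line. Indeed, $t=O(1/L)$ and $|z|\le1+O(\rho/L)$.

Each filament has mass $w=hLs^m=s^{m-8\kappa}$, and their total mass is $W=Nw\asymp s^{m-\beta-10\kappa}$. Define
$$
\tilde g=(1-W)g+h\sum_{j=1}^Nb\circ T_j^{-1}.\tag{3}
$$
By (F1) and (F2), the $k$th derivatives of the second term are $O(hs^{-k})$. Interpolation gives
$$
\|\tilde g-g\|_{\beta,p}\le C(hs^{-\beta}+WL^p)\to0,\qquad\text{and}\qquad\tilde g=(1-W)g\ \text{ on }B_L .\tag{4}
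$$

### 3.3 Behavior of the posterior

Draw
$$n=\lceil\Lambda s^{-2}/w\rceil\asymp s^{-d-1+8\kappa}\tag{5}$$
independent observations from $\tilde g$, where $\Lambda$ is a constant fixed in Lemma S2. Let $\mathbb P$ be the joint law of these data and a posterior draw of $(G,\theta_1,\dots,\theta_n)$. In the two propositions and their proofs, *with high probability* means with $\mathbb P$-probability tending to one as $s\to0$. Fix a positive integer $R$ and $\gamma>0$, and let $\mathcal R=[-R,R)^d$.

**Proposition 4 (Ridges).** *There is $c>0$ such that, with high probability, $f(x)\ge cs^{-\kappa}$ for every $x\in\mathcal R$ within distance $s$ of one of the lines.*

Let $\ell$ be the power of two in $(s^{1-2\kappa}/2,\ s^{1-2\kappa}]$. Dyadic cubes are taken half open.

**Proposition 5 (Few holes).** *With high probability:*

1. *$f\ge g-\gamma$ holds throughout all but at most $\gamma/\ell$ of the dyadic cubes of side $\ell$ in $\mathcal R$;*
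2. *$\|f-g\|_1\le\gamma$ and $P_n(f>g+\gamma)\le\gamma$.*

The side lengths of the exceptional cubes sum to at most $\gamma$, which is too little to isolate a ridge. By (5), the ridges are also much wider than $(\log n/n)^{1/d}$, so they contain chains of observations. Theorem 1 follows by repeating the construction at rapidly decreasing widths with more and more lines.

## 4 Discussion

Separating density modeling from clustering does not by itself shield the clusters from the kernel. In (3), the truth is exactly proportional to a finite Gaussian mixture on a very large ball around the clusters. They are merged by components fitted to observations outside that ball.

The clustering problem is not intrinsically hard at $f_0$. Kernel estimates are uniformly consistent there (Giné and Guillou, 2002). Theorem 4 of Buch et al. then shows that their kernel formulation of `DBSCAN`* is consistent at regular levels when $\delta\to0$ and $n\delta^d/\log n\to\infty$.

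Our result is asymptotic, concerns a subsequence, and involves very large constants. It does not question the data analyses of Buch et al. We also do not claim that the range $\beta(1+p)<d-1$ is sharp. The construction allows any finite number of moments, but does not settle the case of Gaussian tails or compact support.

---

# Supplementary Material

## S1 Literature on Posterior Inconsistency

Building an unfavorable truth through successively smaller perturbations goes back at least to Freedman (1965). Counterexamples in density estimation, such as that of Barron, Schervish and Wasserman (1999), often rely on a specially designed prior. Here the prior is standard and the truth is designed. Positive $L^\infty$ results for other priors include Giné and Nickl (2011) and Castillo (2014).

The geometry in Section 3.2, in which disjoint thin sets have heavily overlapping elongations, is the Kakeya-type idea behind Fefferman's (1971) counterexample for the ball multiplier. Canale and De Blasi (2017) observed that an inverse-Wishart base measure charges order $s^{-2}$ in log probability for each component of width $s$.

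Our change of measure is a form of the argument of Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000). We use it twice, the second time conditionally on the filament data. The tendency of neighborhood graphs to chain clusters together is familiar from Hartigan (1981).

## S2 Theory details from Section 3

### S2.1 Preliminary bounds

In Sections S2.1–S2.3, $s$ is small and the constants $c,C>0$ do not depend on $s$. Since $\operatorname{tr}(\Psi_0\Sigma^{-1})\sim\chi^2_{\nu_0d}$ under $G_0$,
$$G_0(\|\Sigma^{-1}\|\ge t)\le Ce^{-ct}.\tag{S1}$$
For $Y\sim\mathrm{Bin}(n,\pi)$ we use the bound of Okamoto (1959),
$$\Pr\big(|\sqrt{Y/n}-\sqrt\pi|\ge t\big)\le2e^{-nt^2}.\tag{S2}$$
Let $Z$ denote the marginal likelihood under (2), and define
$$\Gamma(\mu,\Sigma)=\|\Sigma^{-1}\|+\mu^\top\Sigma^{-1}\mu+\log_+\|\Sigma\| .$$

**Lemma S1.** *There is $C$, depending only on $d$ and the hyperparameters, with the following property. For $n\ge2$, every mixture $q=\sum_{k=1}^J\pi_k\phi_{\vartheta_k}$ with $J\le n$, and all points $y_1,\dots,y_{n'}$ with $n'\le n$,*
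$$Z(y_1,\dots,y_{n'})\ge\exp\Big\{-C\sum_{k=1}^J\big(\Gamma(\vartheta_k)+\log n\big)\Big\}\prod_iq(y_i).$$

**Proof.** Given $\vartheta=(\mu,\Sigma)$, let $\mathcal N$ be the set of $\theta=(\mu',\Sigma')$ with
$$(1+1/n)\Sigma\preceq\Sigma'\preceq(1+2/n)\Sigma,\qquad|\Sigma^{-1/2}(\mu'-\mu)|\le1/n .$$
The inequality $|x-u|^2/(1+1/n)\le|x|^2+n|u|^2$ shows that $\phi_\theta\ge e^{-(d+1)/n}\phi_\vartheta$ everywhere for $\theta\in\mathcal N$.

The set $\mathcal N$ has Lebesgue measure $cn^{-d(d+3)/2}(\det\Sigma)^{(d+2)/2}$. On it, the density of $G_0$ is at least $c(\det\Sigma)^{-(\nu_0+d+2)/2}e^{-C\Gamma(\vartheta)}$. Hence, for every block $B$ of indices,
$$\int\prod_{i\in B}\phi_\theta(y_i)\,dG_0(\theta)\ge e^{-C(\Gamma(\vartheta)+\log n)}\prod_{i\in B}\phi_\vartheta(y_i).$$

The marginal likelihood is a sum, over partitions of the indices, of products of these integrals. The weight of a partition is $\prod_B\alpha(|B|-1)!$ divided by $\alpha(\alpha+1)\cdots(\alpha+n'-1)$ (Lo, 1984).

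Expand $\prod_iq(y_i)$ as a sum over labelings in $\{1,\dots,J\}^{n'}$. A labeling with counts $n_k$ induces a partition of weight at least
$$n^{-CJ}\,\frac{\prod_kn_k!}{n'!}\ge n^{-CJ}\prod_k\pi_k^{n_k},$$
because multinomial probabilities are at most one. Each partition arises from at most $n^J$ labelings. Summing over labelings proves the lemma. ∎

Let $\mathbb Q$ be the joint law of $G$, the $\theta_i$ and the data under model (2). Put $\xi=1/(72r)$ and $\eta=\xi^2/1000$.

**Lemma S2.** *The constant $\Lambda$ can be chosen so that $\mathbb P\le e^{3\eta nW}\mathbb Q$ for small $s$.*

**Proof.** The density $b$ is a limit of finite Gaussian mixtures in the Schwartz topology: convolve it with a narrow Gaussian and take Riemann sums. Mixing a close approximation with weight $\eta$ of a standard Gaussian gives a finite mixture $b_\eta\ge(1-\eta)b$. Set
$$q=\Big(1-\frac W{1-\eta}\Big)g+\frac h{1-\eta}\sum_jb_\eta\circ T_j^{-1}.$$
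This is a Gaussian mixture with $O(N)=o(n)$ components, and $q\ge e^{-2\eta W}\tilde g$.

A component $(u,\Omega)$ of $b_\eta$ becomes $(T_ju,A_j\Omega A_j^\top)$. By (F1) and $|A_j^{-1}T_ju|=O(1/s)$, it has $\Gamma=O(s^{-2})$. For each fixed $\Lambda$ we have $\log n=o(s^{-2})$. Lemma S1 therefore gives, for all data sets,
$$Z(x_1,\dots,x_n)\ge e^{-C_1Ns^{-2}-2\eta nW}\prod_i\tilde g(x_i),$$
where $C_1$ does not depend on $\Lambda$. Since $nW\ge\Lambda Ns^{-2}$ and $d\mathbb P/d\mathbb Q=\prod_i\tilde g(x_i)/Z$, it suffices to take $\Lambda=C_1/\eta$. ∎

In particular, an event of $\mathbb Q$-probability $O(e^{-nW})$ has vanishing $\mathbb P$-probability.

### S2.2 Proof of Proposition 4

Let $U_0=B_{8d}\setminus B_1$.

**Lemma S3.** *If $\phi$ is the $N(u,\Omega)$ density and either $\|\Omega\|\ge4$ or $|u|\ge4d$, then $P_\phi(B_1)\le2P_\phi(U_0)$.*

**Proof.** In the first case, let $e$ be a leading unit eigenvector of $\Omega$. Then $\phi(x+2e)\phi(x-2e)\ge\exp(-1)\phi(x)^2$, so $\phi(x+2e)+\phi(x-2e)\ge\phi(x)$. The balls $B_1\pm2e$ are disjoint subsets of $U_0$, so integrating over $B_1$ gives the claim.

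In the second case, put $t=2/|u|$. The map $x\mapsto x+t(u-x)$ sends $B_1$ into $U_0$, does not decrease $\phi$, and has Jacobian $(1-t)^d\ge1/2$. ∎

Write $G=\sum_k\pi_k\delta_{\vartheta_k}$. Under $\mathbb Q$, the atoms are independent draws from $G_0$ and are independent of the weights (Sethuraman, 1994).

The *pullback* of an atom $(\mu,\Sigma)$ by $T_j$ is $(u,\Omega)=(T_j^{-1}\mu,\ A_j^{-1}\Sigma A_j^{-\top})$. Call the atom *attached* to $j$ if $|u|<4d$ and $\|\Omega\|<4$. By (F2), an atom is attached to at most one $j$. By (F1), an attached atom has $\|\Sigma^{-1}\|\ge1/(4s^2)$. By (S1), the $G_0$-probability of being attached to some $j$ is therefore at most $\zeta=e^{-cs^{-2}}$. Call an atom *heavy* if its weight is at least $\sqrt\zeta$, and *light* otherwise.

**Step 1: few atoms are attached.** There are at most $\zeta^{-1/2}$ heavy atoms. So the $\mathbb Q$-probability that at least $k$ of them are attached is at most $\zeta^{k/2}$. Since $nW\asymp Ns^{-2}$, this is at most $e^{-nW}$ for $k\ge KN/(6r)$, where $K$ is a large constant that we now fix.

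Let $Y$ be the total weight of the light attached atoms. Conditioning on the weights and using $e^x-1\le2x$ on $[0,1]$ gives
$$E_{\mathbb Q}\,e^{Y/\sqrt\zeta}\le e^{2\sqrt\zeta}\le e^2 .$$
Thus $\mathbb Q(Y>\xi W)\le\exp(2-\xi W/\sqrt\zeta)\le e^{-nW}$.

By Lemma S2, with high probability at most $KN/(6r)$ heavy atoms are attached and $Y\le\xi W$.

**Step 2: the filaments are fitted.** Let $\mathcal U$ consist of $U_0$ and a finite partition of $B_1$ into sets of diameter at most $\iota$. The constant $\iota>0$ will depend only on $K$, $b$ and $d$. Put
$$\Delta_j=\sum_{U\in\mathcal U}|P_f(T_jU)-wP_b(U)| .$$
By the Cauchy–Schwarz inequality and $nw\to\infty$,
$$E_{\mathbb P}\sum_{j,U}|P_n(T_jU)-wP_b(U)|\le\sqrt{2|\mathcal U|NW/n}+P_g(B_L^c)=o(W).$$
So the event $\mathcal E$ that this empirical sum is at most $\xi W/4$ has high probability.

Suppose $\sum_j\Delta_j>\xi W$. The sets $T_jU$ whose discrepancies have one of the two signs form a set $V$, determined by $f$, with total discrepancy above $\xi W/2$. On $\mathcal E$ we have $P_n(V)\le2W$ and $|P_n(V)-P_f(V)|>\xi W/4$. Hence
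$$|\sqrt{P_n(V)}-\sqrt{P_f(V)}|\ge\xi\sqrt W/16 .$$
Under $\mathbb Q$, given $f$, the data are independent draws from $f$. By (S2), this event has $\mathbb Q$-probability at most $2e^{-\xi^2nW/256}$. Since $3\eta<\xi^2/256$, Lemma S2 shows that $\sum_j\Delta_j\le\xi W$ with high probability.

**Step 3: most filaments carry nondegenerate atoms.** Call $j$ *good* if all of the following hold:

- $\Delta_j\le w/12$;
- the light atoms attached to $j$ weigh at most $w/12$ in total;
- at most $K$ heavy atoms are attached to $j$.

On the events of Steps 1 and 2, each condition fails for at most $N/(6r)$ indices. Every line then has at least $\rho^m/2$ good indices.

Fix a good $j$. Then $P_f(T_jB_1)\ge11w/12$ and $P_f(T_jU_0)\le w/12$. By Lemma S3, atoms not attached to $j$ put mass at most $2w/12$ in $T_jB_1$. Light attached atoms contribute at most $w/12$.

By Markov's inequality, an atom attached to $j$ puts at least half its mass in $T_jB_{8d}$. Since $P_f(T_jB_{8d})\le13w/12$, these atoms weigh at most $3w$ in total.

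Call such an atom *flat* if $\Omega$ has an eigenvalue below $\iota^4$. The pullback of a flat atom puts all but $\iota^2$ of its mass within distance $\iota$ of a hyperplane. The members of $\mathcal U$ inside $B_1$ that meet one of $K$ such slabs have total $P_b$-mass at most $CK\iota$. So the mass that heavy flat atoms put in $T_jB_1$ is at most
$$3w\iota^2+CK\iota w+w/12\le2w/12,$$
once $\iota$ is small enough.

It follows that the attached atoms that are not flat weigh at least $(11-2-1-2)w/12=w/2$.

**Step 4: their tails add up.** The pullbacks of these atoms satisfy $|u|\le4d$ and $\iota^4I\preceq\Omega\preceq4I$. Their densities are therefore at least some $c>0$ on $\{|x|\le33d\}$.

Let $x\in\mathcal R$ be within $s$ of a line. By (F3), each good index of that line contributes at least $cw/(2Ls^m)=ch/2$ to $f(x)$. Different indices use different atoms, so $f(x)\ge c\rho^mh/4\ge cs^{-\kappa}/4$. ∎

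### S2.3 Proof of Proposition 5

Lemma S2 detects only errors of mass at least of order $W$, which is too coarse here. We refine it by conditioning on the filament data.

Let $O$ index the observations drawn from the second term of (3), and let $I$ index the rest. Given $(O,x_O)$, the points $x_I$ are independent draws from $g$. Put $\mathcal C=B_{\log n}$. With high probability, $1\le|O|\le2nW$ and $x_I\subset\mathcal C$.

**Step 1: splitting the posterior.** By conjugacy (Ferguson, 1973), the prior law of $G$ given $\theta_O$ is that of $\omega G_O+(1-\omega)G'$, for independent
$$\omega\sim\mathrm{Beta}(|O|,\alpha),\qquad G_O\sim\mathrm{DP}\Big(\sum_{i\in O}\delta_{\theta_i}\Big),\qquad G'\sim\Pi:=\mathrm{DP}(\alpha G_0).$$
Thus $f=(1-\omega)(a+f')$, where
$$a=\frac{\omega}{1-\omega}\int\phi_\theta\,dG_O,\qquad f'=\int\phi_\theta\,dG' .$$
We extend $\mathbb P$ to these variables. Their posterior is proportional to
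$$\chi(d\theta_O,d\omega,dG_O)\,\Pi(dG')\prod_{i\in I}(a+f')(x_i).\tag{S3}$$
Here the probability measure $\chi$ absorbs the factor $(1-\omega)^{|I|}\prod_{i\in O}\phi_{\theta_i}(x_i)$. It depends only on $(O,x_O)$.

**Step 2: the term $a$ has little central mass.** We claim that, with high probability,
$$\omega\le18W,\qquad P_a(\mathcal C)\le\tau:=20W(\log n)^3/L .\tag{S4}$$

Let $\Theta_*$ be the set of $\theta$ with $\|\Sigma^{-1}\|\le n$ and $P_{\phi_\theta}(\mathcal C)>(\log n)^3/L$. Take $\theta\in\Theta_*$ and $|x|\ge L$. Project $\phi_\theta$ onto the direction $x/|x|$, obtaining $N(\mu_1,\sigma_1^2)$.

The projected density at $t$ is at most $1/\max(\sigma_1,|t-\mu_1|)$. It must exceed $(\log n)^2/(2L)$ at some $|t|\le\log n$. Hence $\sigma_1\le2L/(\log n)^2$ and $\mu_1\le L/2$. Since $(x-\mu)^\top\Sigma^{-1}(x-\mu)\ge(|x|-\mu_1)^2/\sigma_1^2$, we obtain
$$\phi_\theta(x)\le n^{d/2}e^{-(\log n)^4/32}.\tag{S5}$$

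Given the data and the other latent parameters, the law of $\theta_i$ is proportional to
$$\alpha\phi_\theta(x_i)G_0(d\theta)+\sum_{k\ne i}\phi_{\theta_k}(x_i)\delta_{\theta_k}$$
(Escobar and West, 1995). For $i\in O$ we have $L\le|x_i|\le CL$. Lemma S1 with $q=\phi_{(0,L^2I)}$ shows that this measure has total mass at least $\alpha Z(x_i)\ge n^{-C}$. By (S5) and a union bound, with high probability no $\theta_i$ with $i\in O$ lies in $\Theta_*$.

By (S1), $\mathbb Q(\max_i\|\Sigma_i^{-1}\|>n)\le Cne^{-cn}$, so Lemma S2 excludes this event too. With high probability, then, every atom of $G_O$ gives $\mathcal C$ mass at most $(\log n)^3/L$. In particular, $\omega\le2P_f(\mathcal C^c)$.

Finally, $P_n(\mathcal C^c)\le2W$ with high probability, while (S2) gives
$$\mathbb Q\{P_n(\mathcal C^c)\le2W,\ P_f(\mathcal C^c)>9W\}\le2e^{-nW}.$$
So $P_f(\mathcal C^c)\le9W$ with high probability, and (S4) follows.

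Put $\sigma=s^{1-3\kappa}$. Our choice of parameters gives
$$\tau\asymp s^{m-\kappa}(\log n)^3=o(\ell^m),\qquad\log n\ll n\tau\asymp s^{-2+7\kappa}(\log n)^3=o(\sigma^{-2}).\tag{S6}$$

**Step 3: a second change of measure.** Fix $(O,x_O)$ with $1\le|O|\le2nW$. Define $\mathbb Q'$ by drawing the parameters from $\chi\otimes\Pi$, and then drawing $x_I$ independently from
$$\bar f=\frac{a1_{\mathcal C}+f'}{1+P_a(\mathcal C)} .$$
Since $a\ge0$, the normalizing constant of (S3) is at least $Z(x_I)$. By Lemma S1, this is at least $n^{-C}\prod_{i\in I}g(x_i)$. Therefore every event $\mathcal H\subset\{P_a(\mathcal C)\le\tau,\ x_I\subset\mathcal C\}$ satisfies
$$\mathbb P(\mathcal H\mid O,x_O)\le n^C(1+\tau)^n\,\mathbb Q'(\mathcal H)\le e^{2n\tau}\,\mathbb Q'(\mathcal H).\tag{S7}$$

**Step 4: the remaining atoms are wide.** Let $f''\le f'$ be the contribution of the atoms of $G'$ with $\|\Sigma^{-1}\|\le\sigma^{-2}$. By (S1) and Markov's inequality,
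$$\mathbb Q'(\|f'-f''\|_1>\tau)\le C\tau^{-1}e^{-c\sigma^{-2}}.$$
By (S4), (S6) and (S7), $\|f'-f''\|_1\le\tau$ with high probability.

Let $x,y$ lie in one cube of side $\ell$, and consider an atom contributing to $f''$. The Mahalanobis distances of $x$ and $y$ from its mean differ by at most $\sqrt d\,\ell/\sigma\le\sqrt d\,s^\kappa$. If the distance of $y$ is at most $\log n$, then $\phi_\theta(y)\le(1+o(1))\phi_\theta(x)$. Otherwise $\phi_\theta(y)\le\sigma^{-d}e^{-(\log n)^2/2}=o(1)$. Summing over atoms gives, uniformly,
$$f''(y)\le(1+o(1))f''(x)+o(1).\tag{S8}$$

**Step 5: counting holes.** Call a dyadic $\ell$-cube $Q\subset\mathcal R$ *low* if $P_{f''}(Q)\le P_g(Q)-\gamma\ell^d/2$. Suppose $\omega\le18W$ and $f(x)<g(x)-\gamma$ at some $x\in Q$. Since $f\ge(1-\omega)f''$ and $g$ is bounded and uniformly continuous, (S8) shows that $Q$ is low. It therefore suffices to count low cubes.

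Let $P_I$ be the empirical measure of $x_I$. Since $n\ell^d\ge n^c$, (S2) and a union bound show that, with high probability,
$$P_I(Q)\ge P_g(Q)-\gamma\ell^d/6\quad\text{for all dyadic $\ell$-cubes }Q\subset\mathcal R .\tag{S9}$$

Let $V$ be the union of the low cubes, which is determined by $G'$. Consider the event on which there are more than $\gamma/\ell$ low cubes, (S9) holds, $x_I\subset\mathcal C$, $P_a(\mathcal C)\le\tau$ and $\|f'-f''\|_1\le\tau$. On this event the volume of $V$ satisfies $|V|\ge\gamma\ell^m\gg\tau$. Hence
$$P_{\bar f}(V)\le P_{f''}(V)+2\tau\le P_g(V)-\gamma|V|/3,\qquad P_I(V)\ge P_g(V)-\gamma|V|/6 .$$
As $P_g(V)\le C|V|$, it follows that $\sqrt{P_I(V)}-\sqrt{P_{\bar f}(V)}\ge c\sqrt{|V|}$.

By (S2), the event has $\mathbb Q'$-probability at most $2e^{-cn\ell^m}$. By (S6) and (S7), its $\mathbb P$-probability vanishes. This proves part 1.

**Step 6: part 2.** Apply part 1 with arbitrary $R',\gamma'$ in place of $R,\gamma$. With high probability,
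$$\tfrac12\|f-g\|_1=\int(g-f)_+\le\gamma'(2R')^d+\|g\|_\infty\gamma'\ell^m+P_g(B_{R'}^c).$$
Taking $R'$ large and then $\gamma'$ small shows that $\|f-g\|_1\to0$ in probability.

Now let $V=\{f>g+\gamma\}$. With high probability, $P_f(V)\le(1+\|g\|_\infty/\gamma)\|f-g\|_1\le\gamma/4$. By (S2),
$$\mathbb Q\{P_f(V)\le\gamma/4,\ P_n(V)>\gamma\}\le2e^{-n\gamma/4}.$$
Lemma S2 completes the proof. ∎

### S2.4 Proof of Theorem 1

Call a family of equal grid cubes *linked* if it is connected under sharing a face. When a cube is divided into $M^d$ subcubes, a *layer* consists of the $M^{d-1}$ subcubes with a given position in one coordinate.

**Lemma S4.** *Let $d\ge2$. Divide each cube of a linked family into $M^d$ subcubes, and mark at most $k<M/2$ subcubes in each. The layers containing no marked subcube together form a linked family. They cover at least a fraction $1-k/M$ of each cube.*

**Proof.** Each cube has at least $M-k$ unmarked layers in each direction. Every layer is linked, and layers in different directions intersect. So the unmarked layers of one cube are linked.

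If two cubes share a face, choose a coordinate direction parallel to that face. Since $2k<M$, some position in this direction gives an unmarked layer in both cubes. These two layers adjoin. ∎

**Step 1: construction of $f_0$.** Choose a sequence of pairwise nonparallel lines such that any two nonempty open sets are met by a common line. To do so, enumerate the pairs of balls with rational centers and radii, and use a new direction for each pair.

We define finite Gaussian mixtures $g_r$ and integers $n_r$ recursively, starting from $g_0=g$ and $n_0=1$. Put
$$\|u\|_{(r)}=\|u\|_{\beta,p}+\|u\|_{C^r(B_r)},\qquad\varepsilon_r=\varepsilon2^{-r}/n_{r-1}.$$
At stage $r$, apply Sections 3.2 and 3.3 to $g_{r-1}$ and the first $r$ lines, with $R=r$ and $\gamma=1/r$. Let $\mathcal G_r$ be the event that both conclusions of Proposition 5 hold and that $f\ge r$ at all points of $\mathcal R$ within $s$ of these lines.

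By (4), (5) and the two propositions, we can choose $s=s_r$ so small that the resulting $\tilde g_r,n_r,\ell_r,W_r$ satisfy
$$\mathbb P(\mathcal G_r)>1-1/r,\qquad\|\tilde g_r-g_{r-1}\|_{(r)}<\varepsilon_r,\qquad W_r\le2^{-r},$$
$$n_r>n_{r-1},\qquad s_r\le\ell_r\le1/r,\qquad n_rs_r^d\ge(\log n_r)^{2d+2}.\tag{S10}$$
Now replace $b$ in (3) by a finite Gaussian mixture that is close to it in the Schwartz topology. This gives a finite mixture $g_r$ with
$$\|g_r-g_{r-1}\|_{(r)}<\varepsilon_r,\qquad\|g_r-\tilde g_r\|_1\le1/(rn_r).$$

The $g_r$ converge in $\|\cdot\|_{\beta,p}$, and locally with all derivatives, to a $C^\infty$ density $f_0$ with $\|f_0-g\|_{\beta,p}\le\varepsilon$. Since $\sum_rW_r<\infty$, it is a countable Gaussian mixture, and hence positive. It is integrable and uniformly continuous, so it vanishes at infinity.

Moreover, $n_r\|f_0-\tilde g_r\|_1\le1/r+\varepsilon2^{-r}$. The laws of samples of size $n_r$ from $f_0$ and from $\tilde g_r$ thus have vanishing total variation distance. So $\mathcal G_r$ also has probability tending to one under $f_0$. Because $\|g_{r-1}-f_0\|_1\to0$, part 1 of the theorem follows.

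From now on $n=n_r$, the data come from $f_0$, and we work on $\mathcal G_r$ with $r$ large.

**Step 2: the level set of $f$ joins the clusters.** Fix a regular level $\lambda$ and $t>0$. The set $S_\lambda$ is a compact manifold with boundary. It has finitely many components $S^i$, each with connected interior and null boundary.

In each $S^i$, choose a nonempty linked finite union $H_i$ of dyadic cubes of a common side $\Delta$. Do this so that $f_0>\lambda$ on the closure of each $H_i$ and $P_{f_0}(S_\lambda\setminus\bigcup_iH_i)\le t$. For each $i>1$, choose a segment of one of our lines that runs from the interior of a cube of $H_1$ to the interior of a cube of $H_i$. These choices do not depend on $r$.

For large $r$ we have $g_{r-1}-1/r\ge\lambda$ on every $H_i$. Mark the exceptional $\ell_r$-cubes of Proposition 5. With $M=\Delta/\ell_r$, there are at most $M/(r\Delta)=o(M)$ of them. Lemma S4 gives linked sets $H_i'\subset H_i$ on which $f\ge\lambda$, with $|H_i\setminus H_i'|=o(1)$.

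In each of its end cubes, a chosen segment crosses a fixed positive fraction of the layers in some direction. One of these layers is unmarked, so the segment meets both $H_1'$ and $H_i'$.

**Step 3: the graph joins them too.** Let $c_0$ be the admissibility constant of $\delta$. Let $\delta'$ be the largest power of two with $2\sqrt d\,\delta'<c_0(\log n/n)^{1/d}$, and let $M'$ be the power of two in $[\log n,2\log n)$. Call dyadic cubes of side $\delta'$ *cells*, and those of side $M'\delta'$ *boxes*. By (S10), boxes have diameter $o(s_r)$.

Consider the boxes that lie in some $H_i'$ or whose closures meet a chosen segment. By Step 2 they are linked, and $f\ge\lambda$ on all of them.

These boxes lie in a fixed compact set. It contains $O(n/\log n)$ cells, each of probability $\asymp\log n/n$ under $f_0$. The probability that some box in this set contains $k$ empty cells is at most $n(2\log n)^{dk}n^{-ck}$, which vanishes for a large constant $k$. Similarly, by (S2), with probability tending to one no cell in this set contains more than $C\log n$ observations.

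Mark the empty cells and apply Lemma S4 again. We obtain a linked union $Y$ of occupied cells on which $f\ge\lambda$. Observations in equal or adjoining cells are less than $\delta$ apart, with probability tending to one. Thus $Y\cap\mathcal X_n$ lies in one cluster of $\tilde\psi_{\delta,\lambda}(f)$. Since $Y$ is connected, it also lies in one cluster of $\psi_\lambda(f)$.

The set $\bigcup_iH_i\setminus Y$ is a union of cells of total volume $o(1)$, so it contains $o(n)$ observations. Hence one cluster contains all but $(t+o_P(1))n$ of the observations in $S_\lambda$.

**Step 4: the loss.** An active observation outside $S_\lambda$ satisfies either $f(x_i)>g_{r-1}(x_i)+1/r$ or
$$\lambda-1/r-\|g_{r-1}-f_0\|_\infty\le f_0(x_i)<\lambda .$$
There are at most $n/r$ observations of the first kind and $o_P(n)$ of the second. Together with Step 3, this gives
$$D\{\tilde\psi_{\delta,\lambda}(f),\mathbf C_\lambda^*\}\le3t+o_P(1).$$
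Since $t$ is arbitrary and $D\le1$, the first limit in part 2 follows.

As in Theorem 1 of Buch et al., the triangle inequality and (1) give
$$D(\hat\psi_{\delta,\lambda},\mathbf C_\lambda^*)\le2E\big[D\{\tilde\psi_{\delta,\lambda}(f),\mathbf C_\lambda^*\}\mid\mathcal X_n\big],$$
which proves the second limit. The same argument applies to $\psi_\lambda$.

Finally, $\mathbf C_\lambda^*$ and $\psi_\lambda(f_0)$ disagree exactly on the pairs that come from different components of $S_\lambda$. Part 3 follows from the law of large numbers and the triangle inequality. ∎

### S2.5 Proof of Corollary 2

Fix an integer $J$ and a small $t>0$. Let $\phi$ be the standard Gaussian density. Choose $R$ with $P_\phi(B_R)>1-t$, and put $\lambda_0=\inf_{B_R}\phi/J$.

Let $g$ be the equal mixture of $J$ translates of $\phi$. Take the centers so far apart that $g<\lambda_0/4$ on the boundaries of $J$ disjoint balls around them. Apply Theorem 1 with tolerance $\min(\lambda_0/8,t/J)$, and choose a regular level $\lambda\in(\lambda_0/2,3\lambda_0/4)$.

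The balls of radius $R$ around the centers lie in different components of $S_\lambda$, and each has $P_{f_0}$-mass at least $(1-2t)/J$. The limit in part 3 is thus at least $(1-1/J)(1-2t)^2$. This exceeds $1-\varepsilon$ for suitable $J$ and $t$.

We next check the four conditions. The first two were shown in Section S2.4. For small $t'$, the band $\{|f_0-\lambda|\le t'\}$ is compact and contains no critical point. The coarea formula then gives the third condition. Within this band, each higher level set is a deformation retract of each lower one (Milnor, 1963, Theorem 3.1), which gives the fourth.

It remains to check that the default radius is admissible. Let $k=\lceil\log n\rceil$. The probability that some observation has $k-1$ others within distance $c_0(\log n/n)^{1/d}$ is at most
$$n\left(\frac{e\,\|f_0\|_\infty\,|B_1|\,c_0^d\log n}{k-1}\right)^{k-1}.$$
This tends to zero for small $c_0$. So any quantile of the $k$-nearest neighbor distances, over any nonempty subset of the data, is admissible. The same holds for larger $k$. ∎
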